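# Smooth Feedback Equilibria That Improve on the Classical Time-Consistent Mean-Variance Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ni, Li, Zhang and Krstic found that a nondegenerate multi-period mean-variance problem has one feedback equilibrium, but can have many mixed equilibria, which combine feedback with an open-loop part. We show that in continuous time an open-loop part produces new and better feedback equilibria. The market has constant coefficients and a nonzero risk premium in the range of its possibly singular covariance matrix. Strategies may depend on wealth and on past returns.

For constant risk aversion, we construct bounded equilibria, smooth in wealth, that strictly improve on the Basak–Chabakauri portfolio at every wealth level and at every date outside an arbitrarily short final period. For horizon $T$ the initial gain can be of order $\min\{T,T^2\}$, the best order possible under a fixed bound on positions. In the same model, uniqueness holds among strategies that are uniformly analytic in wealth, and it fails in every Gevrey class of order greater than one.

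For a wealth-dependent trade-off $\mu_1x+\mu_2>0$ and an interest rate $r$ with $r\mu_2=0$, we obtain non-uniqueness and a strict initial gain for every horizon with at most one exception.

## 1 Introduction

A mixed equilibrium solution, introduced by Ni, Li, Zhang and Krstic [13], has a feedback part, which reacts to a deviation, and an open-loop part, which does not. For multi-period mean-variance selection with nonsingular covariances, the same authors prove that the feedback equilibrium is unique [14, Theorem 3.5]. Yet they exhibit ten mixed solutions in one example, and they ask in [13] which mixed solution is best.

A mixed solution is tested only along its own wealth process, so its reaction to a deviation need not be credible. Can an open-loop part produce a new strategy that passes the test at every wealth level, and can the investor gain from it? With finitely many dates, the uniqueness theorem says no. We show that in continuous time both answers are yes.

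Consider a riskless asset with rate $r$, and risky assets with constant excess return vector $b$ and constant volatility matrix $\sigma$. Information is the augmented filtration $(\mathcal F_t)$ of a multidimensional Brownian motion $W$. If $u_t$ is the vector of risky holdings, wealth satisfies
$$dX_t=(rX_t+u_t^\top b)\,dt+u_t^\top\sigma\,dW_t .$$

**Problem (MV).** At time $t<T$, with wealth $x$ such that $\mu_1x+\mu_2>0$, the investor wishes to minimize
$$J(t,x;u)=\operatorname{Var}_t(X_T)-(\mu_1x+\mu_2)\,\mathbb E_tX_T .$$

Throughout we assume
$$0\ne b\in\operatorname{Ran}(\sigma\sigma^\top),\qquad \mu_1,\mu_2\ge0,\qquad \mu_1+\mu_2>0,\qquad r\mu_1\mu_2=0. \tag{H}$$
The range condition is that of [14]. Assumption (H) covers the model of Basak and Chabakauri [1] ($\mu_1=0$), that of Björk, Murgoci and Zhou [4] ($\mu_2=0$), and the full criterion of [14] at zero interest.

The affine equilibria of [1, 4] are the standard time-consistent alternative to the pre-committed solution of [17]. Uniqueness is known for open-loop equilibria [7], and for closed-loop equilibria within an affine class [8]. Uniqueness for the extended HJB system is raised as an open problem in [3]. Feedback strategies that also depend on the history of the noise are used in [15, 16], and [15] leaves their uniqueness open. For preferences that depend on the initial time, Lü, Ma and Wang recently proved uniqueness under uniform ellipticity [10]. They also designed degenerate problems with non-exponential discounting that have two classical solutions [11]. Neither result covers the variance criterion.

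Here the market and the preferences are the standard ones. Our open-loop part is a benchmark portfolio that follows a deterministic rule, and our feedback part is a smooth periodic function of the distance between wealth and benchmark. These equilibria use no unbounded gains or discontinuous punishments. When $\mu_1=0$, we also identify exactly the Gevrey classes in which the classical portfolio is the only equilibrium.

Several ideas have precedents. That redundant information can create Nash equilibria goes back to Başar [2]. Non-uniqueness through transfer from high to low frequencies appears in the work of Coiculescu and Palasek [5] on the Navier–Stokes equations. Our control of nonlinear errors by a growing linear mode follows Guo and Strauss [6]. Métivier [12] gave smooth non-unique solutions of other analytic Cauchy problems.

Section 2 defines the equilibrium solutions. Section 3 states the main results and proves the uniqueness part. Section 4 contains the construction, and Section 5 revisits the model of [1].

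## 2 Equilibrium solutions

We first normalize. Put $\mathsf E=\operatorname{Ran}(\sigma^\top)$ and $\theta=\sigma^\top(\sigma\sigma^\top)^\dagger b\in\mathsf E$, so that $\sigma\theta=b$. Choose the unit of time so that $|\theta|=1$, and write $\tau=T-t$.

- If $\mu_1=0$, replace $X_t$ by $2e^{r\tau}X_t/\mu_2$ and put $h\equiv1$.
- If $\mu_1>0$, replace $X_t$ by $e^{r\tau}X_t+(\mu_2-2)/\mu_1$ and put $h(\tau)=e^{-r\tau}$.

Let $\mu=\mu_1/2$ and $\Lambda(x)=1+\mu x$. Up to a positive factor and a term independent of the control, the problem becomes
$$dX=\Lambda(X)\,\pi^\top(\theta\,dt+dW),\qquad J(t,x;\pi)=\operatorname{Var}_t(X_T)-2h(\tau)\Lambda(x)\,\mathbb E_tX_T , \tag{2.1}$$
with controls $\pi\in\mathsf E$ and state space $\{\Lambda>0\}$. We use the coordinate $\chi(x)=\int_0^x dx'/\Lambda(x')$, which equals $x$ when $\mu=0$.

**Definition 2.1.** i) A *feedback strategy* is a bounded, progressively measurable, $\mathsf E$-valued random field $\pi(t,x)$ that is uniformly Lipschitz in $\chi(x)$.

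ii) For $\gamma\ge1$, it belongs to the class $\mathcal G^\gamma$ if, for some constant $C$,
$$|\partial_\chi^j\pi|\le C^{j+1}(j!)^\gamma\quad\text{for all } j\ge0,$$
uniformly in time, wealth and scenario. Thus $\mathcal G^1$ consists of the uniformly analytic strategies.

**Definition 2.2.** Given a bounded, progressively measurable, $\mathsf E$-valued process $\zeta$, let $\pi^{\Delta,\zeta}$ use $\zeta$ on $[t,t+\Delta)$ and the feedback $\pi$ afterwards. We call $\pi$ a *feedback equilibrium strategy* if
$$\liminf_{\Delta\downarrow0}\frac{J(t,x;\pi^{\Delta,\zeta})-J(t,x;\pi)}{\Delta}\ge0\quad\text{a.s.}$$
for every $t<T$, every square-integrable $\mathcal F_t$-measurable state $x$ and every $\zeta$, along every sequence $\Delta\downarrow0$. Strategies that agree $dt\otimes d\mathbb P$-a.e. are identified.

The *classical strategy* of [1, 4] is $\pi^0=K(\tau)\theta$, where
$$
\begin{gathered}
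a=1+\mu g_0,\qquad S=a^2+2\mu^2q_0,\qquad K=(ha-2\mu q_0)/S,\\
g_0'=aK,\qquad q_0'=2\mu Kq_0+\tfrac12K^2S,\qquad g_0(0)=q_0(0)=0 .
\end{gathered}\tag{2.2}
$$
If $\mu=0$, then $a=S=K=1$. If $\mu>0$, then $q_0\ge0$ and $-1/\mu\le K\le h/a$. Hence $a\ge e^{-\tau}$, and the solution is global.

At a zero of $K$ we have $(KS)'=h'a$. When $h'=0$, such a zero would be a rest point of (2.2) and cannot be reached. Since $K(0)=1$, it follows that $K$ has no zero if $r\mu_1\le0$, and at most one otherwise.

**Definition 2.3.** Let $\kappa(\tau)$ be continuous and deterministic, and let $B$ solve (2.1) under the control $(K-\kappa)\theta$, from a deterministic $B_0$. A *benchmarked strategy* has the form
$$\pi(t,x)=\Big[K(\tau)+v\big(\tau,\chi(x)-\chi(B_t)\big)\Big]\theta, \tag{2.3}$$
where $v(\tau,y)$ is deterministic, smooth, and bounded together with each of its derivatives.

**Remark 2.4.** A deviation changes $X$ but not $B$, so $B$ plays the role of the open-loop part in [13, 14]. It enters neither the wealth equation nor the cost.

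## 3 Existence and uniqueness of the equilibrium solutions

**Theorem 3.1.** *Assume (H) and $K(T)\ne0$, and let $\gamma>1$.*

*i) There are $c,C,\varepsilon_*>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_*]$, there is a continuum of benchmarked feedback equilibrium strategies $\pi\in\mathcal G^\gamma$ such that $|\pi-\pi^0|\le C\varepsilon$, $\pi=\pi^0$ for $t\ge C\varepsilon^2$, and*
$$J(0,x;\pi)\le J(0,x;\pi^0)-c\,\varepsilon^4\Lambda(x)^2\quad\text{for all }x .$$

*ii) Let $\mu_1=0$. There are $c,C,\varepsilon_*>0$, depending only on $\gamma$, with the following property. For each $\varepsilon\in(0,\varepsilon_*]$, there is a benchmarked feedback equilibrium strategy $\pi\in\mathcal G^\gamma$ such that $|\pi-\pi^0|\le C\varepsilon$ and*
$$J(t,x;\pi)\le J(t,x;\pi^0)-c\,\varepsilon^2\,(T-t-C\varepsilon^2)\quad\text{a.s., for all }(t,x).$$

Part i) shows that the multiplicity is not caused by the terminal date. Even if all selves after an arbitrarily early date follow $\pi^0$, the earlier selves need not. The proof is in Section 4.

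**Theorem 3.2.** *Assume (H), $\mu_1=0$ and $\gamma\ge1$. Then $\pi^0$ is the only feedback equilibrium strategy in $\mathcal G^\gamma$ if and only if $\gamma=1$.*

*Proof.* Proposition 3.3 below shows that $\pi^0=\theta$ is an equilibrium, and Theorem 3.1 gives others when $\gamma>1$. Let $\pi\in\mathcal G^1$ be an equilibrium. The notation in this proof is local, and a bar denotes the $dW$-integrand of a process.

Let $X=X^x$ start from $(0,x)$. Put $v=\pi-\theta$, $\Phi_t=\pi_x(t,X_t)$ and $m_t=\mathbb E_tX_T$. Since the coefficients have bounded derivatives, $x\mapsto X_t^x$ is a diffeomorphism of $\mathbb R$ [9]. Its derivative $Y$ solves $dY=Y\Phi^\top(\theta\,dt+dW)$.

Define $A_t=\mathbb E_tY_T/Y_t$ and $Q_t=\mathbb E_t[X_TY_T]/Y_t$. Their drifts are $-\Phi^\top(A\theta+\bar A)$ and $-\Phi^\top(Q\theta+\bar Q)$.

*Stationarity.* On $[t,t+\Delta)$, add a constant $e\in\mathsf E$ to the feedback. The resulting change $\delta$ in wealth satisfies $\mathbb E_t\sup|\delta|^4\le C|e|^4\Delta^2$. As $\pi_{xx}$ is bounded, $\delta_T$ differs by $O(|e|^2\Delta)$ in conditional $L^2$ from $\delta^1_T$, where
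$$d\delta^1=(\Phi\delta^1+e1_{[t,t+\Delta)})^\top(\theta\,ds+dW),\qquad\delta^1_t=0 .$$
The cost changes by $2\mathbb E_t[(X_T-m_t-1)\delta_T]+\operatorname{Var}_t\delta_T$. By Itô's formula for $Q\delta^1$ and $A\delta^1$, this equals
$$2e^\top\mathbb E_t\int_t^{t+\Delta}\big[Q_s\theta+\bar Q_s-(m_t+1)(A_s\theta+\bar A_s)\big]ds+O(|e|^2\Delta).$$
Divide by $\Delta$ and take $t$ to be a Lebesgue point of the $L^2(\mathbb P)$-valued functions $Q\theta+\bar Q$ and $A\theta+\bar A$. Pass to an a.s. convergent subsequence, and then let $e\to0$ in each direction. With $\Pi$ the orthogonal projection on $\mathsf E$, we get
$$\Pi\big[Q\theta+\bar Q-(m+1)(A\theta+\bar A)\big]=0\qquad dt\otimes d\mathbb P\text{-a.e.} \tag{3.1}$$
This is the continuous-time form of the stationarity condition of [13] for a mixed solution with feedback part $\Phi$.

Put $V=(m+1)A-Q$ and $R=m-X-(T-t)$. Then
$$V_t=A_t-\mathbb E_t[(X_T-m_t)Y_T/Y_t],\qquad R_t=\mathbb E_t\int_t^Tv^\top\theta\,ds .$$
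Hence $A$, $1/A$, $V$ and $R$ are bounded uniformly in $x$. Also $\bar m=\pi+\bar R$. From (3.1) and $\Phi\in\mathsf E$,
$$dV=\bar A^\top(\pi+\bar R)\,dt+\bar V^\top dW,\qquad Av=\Pi\bar V+(V-A)\theta-A\Pi\bar R. \tag{3.2}$$

*Energy estimate.* For $\eta,L\ge1$, set
$$\mathcal E=(A-1)^2+\eta(V-1)^2+L\eta^2R^2,\qquad \mathcal D=|\bar A|^2+\eta|\bar V|^2+L\eta^2|\bar R|^2 .$$
Then $\mathcal E_T=0$, and (3.2) gives $\eta|v|^2\le C(\mathcal D+\eta\mathcal E)$.

Let $\varphi(x)=(1+x^2)^{-1}$ and $\rho=Y\varphi(X)$. The coefficients of $d\rho/\rho$ are bounded. So the drift of $\rho\mathcal E$, divided by $\rho$, is at least
$$\mathcal D-C\big(\mathcal E+\sqrt{\eta\mathcal E\mathcal D}+|A-1||\Phi|+\eta|\bar A||\bar R|+L\eta^2|R||v|\big),$$
with $C$ independent of $x,\eta,L$. Since $\eta|\bar A||\bar R|\le L^{-1/2}\mathcal D$, we can fix $L$ so that this term is absorbed. By Young's inequality, for every small $\iota>0$ the expression is at least
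$$c\eta|v|^2-\iota\eta^{-1}|\Phi|^2-C_\iota\eta\mathcal E, \tag{3.3}$$
where $c>0$ is independent of $\iota$ and $\eta$.

The function $v(t,\cdot)$ has a uniformly bounded holomorphic extension to a fixed strip. Thus $f=v/(x+i)$ satisfies $\int e^{c|\xi|}|\hat f|^2d\xi\le C$. Splitting the frequencies at $|\xi|=\eta$ gives
$$\int\varphi|v_x|^2dx\le C\eta^2\int\varphi|v|^2dx+Ce^{-c\eta}.$$
Now integrate (3.3) against $\rho\,dx$, and change variables from $x$ to $X_t^x$ in its first two terms. With $\iota$ small and fixed, Gronwall's inequality yields
$$\mathbb E\int\rho_t\mathcal E_t\,dx+\mathbb E\int_t^T\!\!\int\varphi|v|^2\,dx\,ds\le Ce^{C\eta(T-t)-c\eta}.$$
Letting $\eta\to\infty$ gives $v=0$ on a final interval of fixed length. There $A=V=1$ and $R=0$, so the argument can be repeated until time $0$ is reached. $\square$

We next reduce Theorem 3.1 to a deterministic system. For functions $G,U$ of $(\tau,y)$ and a real number $v$, write $\nu=K+v$, $w=\kappa+v$, $\Gamma=\mu\nu G+wG_y$, and
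$$
\begin{aligned}
\mathcal A_jf&=\tfrac12w^2f_{yy}+w\big(1+(j-1)\mu\nu+\tfrac\mu2w\big)f_y+\big(j\mu\nu+(j-1)\mu^2\nu^2\big)f,\qquad j=1,2,\\
H(v)&=\mathcal A_2U-\nu(a+\mu h)\Gamma-\mu h\nu G-\tfrac12\Gamma^2-\tfrac12Sv^2 .
\end{aligned}
$$
The system is
$$G_\tau=\mathcal A_1G+av,\qquad U_\tau=H(v)+h'G,\qquad v\in\operatorname{argmax}H. \tag{3.4}$$

**Proposition 3.3.** *Let $\kappa$ be continuous. Let $G,U,v$ be smooth and bounded together with each derivative, and suppose they solve (3.4) with $G=U=0$ at $\tau=0$. Then (2.3) is a feedback equilibrium strategy, and*
$$J(t,x;\pi)=J(t,x;\pi^0)-2\Lambda(x)^2\,U\big(\tau,\chi(x)-\chi(B_t)\big). \tag{3.5}$$

*Proof.* Along any controlled wealth process, define
$$g_s=X_s+\Lambda(X_s)(g_0+G),\qquad q_s=\Lambda(X_s)^2\,\mathsf q,\qquad \mathsf q=q_0+hG-U,$$
where the functions are evaluated at $(T-s,\chi(X_s)-\chi(B_s))$.

Suppose the current control is $\nu\theta$, with $v=\nu-K$ arbitrary. By Itô's formula, $g$ has drift $\Lambda(\mathcal A_1G+av-G_\tau)$ and volatility $\Lambda(a\nu+\Gamma)\theta$, and $q$ has drift $\Lambda^2(\mathcal A_2\mathsf q-\mathsf q_\tau)$. Using (2.2) and $(\mathcal A_1-\mathcal A_2)G=-\mu\nu(\Gamma+G)$, we obtain
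$$\Xi:=2\operatorname{drift}(q)+|\operatorname{vol}(g)|^2-2h\Lambda\operatorname{drift}(g)=2\Lambda^2\big(U_\tau-h'G-H(v)\big)\ge0 .$$
For a general control $\zeta\in\mathsf E$, the quantity $\Xi$ has the form $c_2|\zeta|^2+c_1\zeta^\top\theta+c_0$. It is nonnegative on $\mathbb R\theta$, so $c_2\ge0$ and $\Xi\ge0$ for all $\zeta$.

Under $\pi$, the process $g$ is a martingale and $\Xi=0$. Therefore $g_t=\mathbb E_tX_T$ and $2q_t=\operatorname{Var}_tX_T$. Comparing with the zero solution of (3.4), which corresponds to $\pi^0$, gives (3.5).

Under a deviation, the cost is
$$2\mathbb E_tq_{t+\Delta}+\operatorname{Var}_tg_{t+\Delta}-2h(\tau)\Lambda(x)\mathbb E_tg_{t+\Delta}.$$
This exceeds $J(t,x;\pi)$ by $\mathbb E_t\int_t^{t+\Delta}\Xi_s\,ds+O(\Lambda(x)^2\Delta^{3/2})$, which proves the equilibrium property. $\square$

## 4 Construction of the improving equilibria

We need a nonzero solution of (3.4) with zero data. For a small constant $\kappa\ne0$, the system is parabolic, but frequencies of order $\kappa^{-2}$ grow at a rate of order $\kappa^{-2}$. A growing wave creates a low-frequency signal through the quadratic terms. Increasing $|\kappa|$ then damps the wave and amplifies that signal. Infinitely many such steps fit into a short time.

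### The scaled system

Let $\beta=K(a+\mu h)$ and $c_*=a(T)\beta(T)/S(T)\ne0$. At *scale* $\varepsilon$, starting from a time $\tau_0$, substitute
$$\tau=\tau_0+\varepsilon^2s,\qquad y=c_*\varepsilon^2z,\qquad \kappa=c_*\varepsilon k(s),$$
and replace $v,G,U$ by $c_*\varepsilon v$, $a(T)c_*\varepsilon^3G$, $S(T)c_*^2\varepsilon^4U$. Then (3.4) becomes
$$G_s=\tfrac12(k+v)^2G_{zz}+\tilde av+O(\varepsilon),\qquad U_s=\max_v\Big\{\tfrac12(k+v)^2U_{zz}-\tilde\beta(k+v)G_z-\tfrac12\tilde Sv^2+O(\varepsilon)\Big\}.$$
A tilde denotes division by the value at $T$. The $O(\varepsilon)$ terms are polynomials in $k,v,F,F_z$, where $F=(G,U)$. They have degree at most two in $v$ and vanish when $F=F_z=0$.

Call $\mathfrak d=\varepsilon+\mu(T-\tau_0)$ the *defect*. Setting it to zero gives the *limit system*
$$G_s=\tfrac12(k+v)^2G_{zz}+v,\qquad U_s=\tfrac12k^2U_{zz}-kG_z+\frac{(kU_{zz}-G_z)^2}{2(1-U_{zz})},\qquad v=\frac{kU_{zz}-G_z}{1-U_{zz}}. \tag{4.1}$$

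We always have $1\le k\le\bar k$, with $\mathfrak d$ small in terms of $\bar k$ and the data. The right side of the scaled system is then a holomorphic function of $DF=(F,F_z,F_{zz})$ on the polydisc of radius $1/2$. It vanishes at $0$, is bounded by $C\bar k^2$, and differs from that of (4.1) by $O_{\bar k}(\mathfrak d)$. For real arguments, the maximization is strictly concave.

If $\mu=0$, the right side involves neither $T$ nor undifferentiated $F$, and we allow all $\tau\ge0$. Otherwise we only use $\tau\le T$.

The linear part has a polynomial Fourier symbol $M(s,\xi)=M_{k(s)}(\xi)+O_{\bar k}(\mathfrak d\langle\xi\rangle^2)$, where $\langle\xi\rangle^2=1+|\xi|^2$ and
$$M_k(\xi)=-\tfrac12k^2\xi^2\,\mathrm{Id}+\begin{pmatrix}-i\xi&-k\xi^2\\-ik\xi&0\end{pmatrix}.$$
Let $\Psi(s,s';\xi)$ be the propagator of $f'=M(s,\xi)f$.

The matrix $M_k(\xi)$ is similar to $k^{-2}M_1(k^2\xi)$. The eigenvalues of $M_1(\xi)$ are
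$$\lambda_\pm=-\tfrac12\xi^2+\tfrac{i\xi}2\big(-1\pm\sqrt{1-4i\xi}\big).$$
For real $\xi$, put $x=\operatorname{Re}\sqrt{1-4i\xi}$, so that $4\xi^2=x^2(x^2-1)$. Then
$$\operatorname{Re}\lambda_\pm=\xi^2\big(\pm x^{-1}-\tfrac12\big),\qquad \operatorname{Re}\lambda_+=\tfrac18\big[1-(x^2-x-1)^2\big].$$
Thus $\operatorname{Re}\lambda_+<0$ for $|\xi|>\sqrt3$. Its maximum is $1/8$, attained at $\pm\xi_*$ with $\xi_*=\frac12\sqrt{2+\sqrt5}>1$. The band
$$\mathcal B=\{\xi\in\mathbb R:\operatorname{Re}\lambda_+\ge1/12\}$$
is compact and does not contain $0$.

**Lemma 4.1.** *There are absolute constants $c,C_0,\varrho_0>0$, a compact interval $I\subset\mathcal B$ around $\xi_*$, and two smooth starting profiles $k:[0,\infty)\to[1,2]$, equal to $1$ near $0$ and on $[1,\infty)$, such that the following hold for small $\mathfrak d$.*

*i) For any profile with $1\le k\le\bar k$, for $|\operatorname{Im}\xi|\le1/\bar k$ and for $s\ge s'$,*
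$$|\Psi(s,s';\xi)|\le C_0\exp\int_{s'}^s\big(C_0-\tfrac14k^2|\xi|^2\big).$$

*ii) For either starting profile, for $|\operatorname{Im}\xi|\le\varrho_0$ and for $s\ge s'$,*
$$|\Psi(s,s';\xi)|\le C_0e^{(1/7-c|\xi|^2)(s-s')}.$$
*If $\operatorname{Re}\xi\notin\mathcal B$, then $1/7$ can be replaced by $1/11$.*

*iii) For either starting profile, for $\xi\in\mathcal B$, $L\ge2$ and $0\le s\le L$, every solution $f=(f_1,f_2)$ satisfies*
$$|f(s)|\le C_0\big(|f(0)|+e^{-(L-s)/13}|f(L)|\big),\qquad\int_{L-1}^L|\xi^2f_2+i\xi f_1|^2ds\ge c|f(L)|^2 .$$

*iv) Given $\xi\in I$ and $f(0)$, one of the two starting profiles gives $|f(s)|\ge ce^{s/9}|f(0)|$ for $s\ge0$.*

*Proof.* In the inner product with norm $(|f_1|^2+64|f_2|^2)^{1/2}$, we have
$$\operatorname{Re}\langle M_kf,f\rangle\le(C-\tfrac13k^2|\xi|^2)|f|^2 .$$
This gives i), and also ii) for large $|\xi|$. For bounded $\xi$, part ii) follows from the spectral bounds $1/8$ and $1/12$, compactness, and Gronwall's inequality.

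For real $\xi\ne0$, an eigenvector of $M_k(\xi)$ is a multiple of $(\zeta,1)$ with $\zeta^2-\zeta/k+i\xi=0$. Hence $M_1$ and $M_2$ have no common eigenvector. Using $k=2$ during a short interval therefore moves the stable eigenline of $M_1(\xi_*)$.

Take $k\equiv1$ as one starting profile, and a smooth approximation of this short pulse as the other. Let $f_\pm$ be the eigencoordinates for $M_1$. By continuity, there are $\vartheta>0$ and an interval $I$, on which $\operatorname{Re}\lambda_+>1/9$, such that for every $f(0)$ one of the profiles gives $|f_+(1)|\ge\vartheta|f_-(1)|$.

For $\xi\in\mathcal B$, $s\ge1$ and small $\mathfrak d$, the cone $|f_+|\ge\vartheta|f_-|$ is forward invariant, because $\operatorname{Re}\lambda_-<0$ and $\operatorname{Re}\lambda_+\ge1/12$. Inside it, $|f_+|$ grows at rate at least $\operatorname{Re}\lambda_+-O(\mathfrak d)$. Outside it, $|f_-|$ decreases. This proves iv) and the first bound in iii).

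On the eigenvector $(\zeta,1)$, the functional $\xi^2f_2+i\xi f_1$ equals $i\xi\zeta^2\ne0$. Since $\lambda_+\ne\lambda_-$, it cannot vanish on a time interval along a nonzero solution of $f'=M_1f$. Compactness and continuity give the second bound in iii). $\square$

### Periodic solutions and norms

Fix $\alpha=1/\gamma<1$. Given $\omega\ge0$ and $0<\varrho\le1$, we use real functions on $\mathbb R$ whose Fourier transforms are holomorphic in a strip, with norm
$$\|F\|_\varrho=\sup_{|\operatorname{Im}\xi|<\varrho}\langle\xi\rangle^4e^{\omega|\operatorname{Re}\xi|^\alpha}|\hat F(\xi)|.$$
Let $\|\cdot\|'_\varrho$ be the same norm with $\langle\xi\rangle^2$ in place of $\langle\xi\rangle^4$.

Given a period $P\ge1$, put $F^\#=\sum_jF(\cdot+jP)$ and $\xi_j=2\pi j/P$. The Fourier coefficients of $F^\#$ are $\hat F(\xi_j)/P$, and
$$\widehat{fg^\#}(\xi)=\frac1P\sum_j\hat f(\xi-\xi_j)\hat g(\xi_j).$$
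Subadditivity of $|\xi|^\alpha$ gives $\|fg^\#\|'_\varrho\le C\|f\|'_\varrho\|g\|'_\varrho$, with $C$ absolute.

Expand the nonlinear part of the scaled system in symmetric multilinear forms $N_j$. We solve, on the line,
$$F_s=M(s,-i\partial_z)F+N(F),\qquad N(F)=\sum_{j\ge2}N_j(DF,DF^\#,\dots,DF^\#). \tag{4.2}$$
Then $F^\#$ solves the scaled system. For $F,\tilde F$ in a small fixed ball, Cauchy's estimates give
$$
\begin{aligned}
\|N(F)-N(\tilde F)\|'&\le C\bar k^2(\|F\|+\|\tilde F\|)\|F-\tilde F\|,\\
\|N(F)-N_2(DF,DF^\#)\|'&\le C\bar k^2\|F\|^3 .
\end{aligned}\tag{4.3}
$$

Let $\varrho\le1/\bar k$. By Lemma 4.1 i), $\langle\xi\rangle^2\int_0^s|\Psi(s,s';\xi)|ds'$ is bounded on any time interval of fixed length. If $\|F(0)\|_\varrho\le c\bar k^{-2}$, the contraction principle in Duhamel's formula therefore gives a solution there, with
$$\|F(s)\|_\varrho\le C\|F(0)\|_\varrho,\qquad\|F(s)-F^{\rm lin}(s)\|_\varrho\le C\bar k^2\|F(0)\|_\varrho^2 . \tag{4.4}$$
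Here $F^{\rm lin}$ is the linear solution, and $c,C$ depend only on the length of the interval. The same argument applies directly to periodic functions, with the supremum taken over their Fourier coefficients.

Passing from scale $\varepsilon$ to scale $R\varepsilon$ replaces $k,P,\omega$ by $k/R$, $P/R^2$, $\omega/R^{2\alpha}$. The new function satisfies
$$\hat F^{\rm new}(\xi)=\big(R^{-5}\hat G,R^{-6}\hat U\big)(\xi/R^2),\qquad\|F^{\rm new}\|_1\le R^3\|F\|_{R^{-2}}. \tag{4.5}$$

### One step of the cascade

Let $\rho_I\in(0,1)$ be the harmonic measure of $I$, seen from $0$, in the slit strip $\{|\operatorname{Im}\xi|<1\}\setminus I$. Put $\delta=\rho_I/100$. We call $F$ a *seed of level* $\ell$ if
$$\|F\|_1\le e^{-(1-\delta)\ell},\qquad|\hat F(0)|\ge e^{-(1+\delta)\ell}.$$

**Proposition 4.2.** *Let $R$ be sufficiently large and $p=R^{2\alpha}$. There is $C_*$ with the following property. Suppose*
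$$\ell\ge C_*,\qquad\omega\le\ell/C_*,\qquad P\ge C_*\ell,\qquad\mathfrak d\le1/C_*,$$
*and let the system be defined for $0\le s\le10p\ell$. Let the initial datum be a seed of level $p\ell$.*

*Then there are $s_1\in[\ell,10p\ell]$ and a smooth $k:[0,s_1]\to[1,R]$, equal to $1$ near $0$ and to $R$ near $s_1$, such that (4.2) has a solution with $\|F(s)\|_{R^{-2}}\le e^{-\ell/3}$. At scale $R\varepsilon$, the function $F(s_1)$ is a seed of level $\ell$. Each derivative of $k$ is bounded independently of $\ell$ and of the seed.*

*Proof.* Put $A=e^{-\ell/2}$ and $\delta_1=\delta/10$. Take $R$ large enough that $p\ge20$ and $R^{-2}\le\varrho_0$. Unnumbered constants may depend on $R$, and $C_*$ is chosen last.

*Step 1: choice of $k$.* The two-constants theorem bounds a bounded holomorphic function at $0$ by $(\sup_I)^{\rho_I}(\sup_{\rm strip})^{1-\rho_I}$. Applied to the seed, it gives a point of $I$ where $|\hat F|\ge e^{-1.02p\ell}$. Choose the starting profile that Lemma 4.1 iv) provides at this point.

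Write $f=\widehat{F^{\rm lin}}$, and let $L$ be the first time at which $\max_{\mathcal B}|f(s,\cdot)|=A$. Then $2\le L\le9.5p\ell$. Raise $k$ to $R$ on $[L,L+1]$ by a fixed smooth ramp, and keep $k=R$ until $s_1=L+1+\ell$.

Applying Lemma 4.1 i) at scale $R\varepsilon$ gives, for $s\ge s'\ge L+1$ and $|\operatorname{Im}\xi|<R^{-2}$,
$$|\Psi(s,s';\xi)|\le C_0R\exp\big[(C_0R^{-2}-\tfrac14R^2|\xi|^2)(s-s')\big]. \tag{4.6}$$
For large $R$, the rate in (4.6) is at most $-1$ whenever $\operatorname{Re}\xi\in\mathcal B$.

*Step 2: the linear solution.* We have $e^{L/11}\|F(0)\|_1\le A^5$. Lemma 4.1 and (4.6) therefore give, for $0\le s\le s_1$,
$$
\begin{aligned}
\langle\xi\rangle^4e^{\omega|\operatorname{Re}\xi|^\alpha}|f(s,\xi)|&\le A^4e^{-|s-L|/13},&&\operatorname{Re}\xi\notin\mathcal B,\ |\operatorname{Im}\xi|<R^{-2},\\
|f(s,\xi)|&\le C\big(|f(L,\xi)|+A^4\big)e^{-|s-L|/13},&&\xi\in\mathcal B .
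\end{aligned}\tag{4.7}
$$
For $s\le L$, we thus have $|f|\le CAe^{-(L-s)/13}$ on the real line. We also have $|f|\le C_0e^{C_0L}$ for $|\operatorname{Im}\xi|\le1/2$. On this strip, the three-lines theorem yields
$$|f(s,\xi)|\le CA\,e^{-(L-s)/13}e^{C_1p\ell|\operatorname{Im}\xi|},\qquad s\le L, \tag{4.8}$$
with $C_1\ge1$ absolute.

Since $\alpha<1$, we can require $(C_0+C_1p)/R^2\le\delta_1/2$. Let $\phi(s)=e^{-(L-s)^+/13}$. Combining (4.6)–(4.8) with $\omega\le\ell/C_*$ gives
$$\|F^{\rm lin}(s)\|_{R^{-2}}\le e^{\delta_1\ell}A\phi(s),\qquad\|F^{\rm lin}(s_1)\|_{R^{-2}}\le A^2 .$$

*Step 3: the nonlinear solution.* Because $2/13>1/7$, Lemma 4.1 i), ii) and (4.6) imply
$$\langle\xi\rangle^2\int_0^s|\Psi(s,s';\xi)|\phi(s')^2ds'\le C\ell e^{\delta_1\ell/2}\phi(s)^2,\qquad|\operatorname{Im}\xi|<R^{-2}.$$
By (4.3), Duhamel's map is a contraction on the set where $\|F(s)\|_{R^{-2}}\le2e^{\delta_1\ell}A\phi(s)$ for all $s$. Its fixed point satisfies
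$$\|F(s)-F^{\rm lin}(s)\|_{R^{-2}}\le e^{3\delta_1\ell}A^2,\qquad\|F(s_1)\|_{R^{-2}}\le2e^{3\delta_1\ell}A^2 . \tag{4.9}$$

*Step 4: the zero frequency.* Let $m(s)=\hat F(s,0)$. By (4.3) and (4.9),
$$m'=M(s,0)m+\frac1P\sum_jQ_j(s)+O(e^{4\delta_1\ell}A^3),\qquad Q_j=N_2\big(\widehat{DF^{\rm lin}}(-\xi_j),\widehat{DF^{\rm lin}}(\xi_j)\big).$$
We have $|Q_j|\le C\langle\xi_j\rangle^4|f(s,\xi_j)|^2$. By (4.1), the second component of $Q_j$ is
$$\tfrac12|k\xi_j^2f_2+i\xi_jf_1|^2+O\big(\mathfrak d\langle\xi_j\rangle^4|f|^2\big).$$
Since $M_k(0)=0$, for $s$ on either side of $L$ we have
$$|\Psi(L,s;0)-\mathrm{Id}|\le e^{C\mathfrak d|s-L|}-1 .$$

Apply variation of constants and transport the result to time $L$. The exponential decay in (4.7) bounds the perturbation terms of each $\xi_j\in\mathcal B$ by $C\mathfrak d(|f(L,\xi_j)|^2+A^8)$. The other frequencies and the initial value contribute $O(A^4)$. By Lemma 4.1 iii), the second component of $\Psi(L,s_1;0)m(s_1)$ is therefore at least
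$$\frac{c-C\mathfrak d}{P}\sum_{\xi_j\in\mathcal B}|f(L,\xi_j)|^2-e^{5\delta_1\ell}A^3 . \tag{4.10}$$

By (4.8) and Cauchy's estimate, $|\partial_\xi f(L,\xi)|\le C\ell A$ on $\mathbb R$. So $|f(L,\cdot)|\ge A/2$ on an interval of length $c/\ell$, which lies in $\mathcal B$ by (4.7). As $P\ge C_*\ell$, this interval contains at least $cP/\ell$ of the points $\xi_j$.

Hence (4.10) is at least $cA^2/\ell$, and $|m(s_1)|\ge e^{-\delta_1\ell}A^2$. Together with (4.9) and (4.5), this shows that the rescaled $F(s_1)$ is a seed of level $\ell$. $\square$

### Proof of Theorem 3.1

Fix $R,p,C_*$ as above, and note that $p/R^2\le1/2$. Next choose $\ell_0$ large, and put
$$\bar R=e^{2\delta\ell_0},\qquad A_0=e^{-(1+14\delta)\ell_0},\qquad s_*=C'A_0^{-5/4},$$
where $C'$ is a large absolute constant. We start at $\tau_1=T-s_*\varepsilon^2$ for part i), and at $\tau_1=0$ for part ii). The number $\varepsilon$ is chosen last, so all defects below are as small as we wish.

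*Step 1: finite cascades.* For $n\ge0$, set
$$\varepsilon_n=\frac{\varepsilon}{\bar RR^n},\qquad\ell_n=p^n\ell_0,\qquad\omega_n=p^n,\qquad P_n=\frac{2\pi}{\xi_*}\bar R^2R^{2n}.$$
Fix an integer $N$. At time $\tau_1$ and scale $\varepsilon_N$, take $\hat G=0$ and $\hat U=\exp(-\ell_N-\omega_N\xi^2)$. For large $\ell_0$, this is a seed of level $\ell_N$.

Apply Proposition 4.2 with $\ell=\ell_n$ to pass from scale $\varepsilon_{n+1}$ to scale $\varepsilon_n$, for $n=N-1,\dots,0$. Call this *stage* $n$. Its hypotheses hold uniformly in $n$ and $N$. Its duration in $\tau$ lies between $\ell_n\varepsilon_{n+1}^2$ and $10\ell_0\varepsilon_0^2(p/R^2)^{n+1}$. We arrive at a seed of level $\ell_0$ at scale $\varepsilon_0$.

*Step 2: reduction to one unstable frequency.* The first frequency of the period $P_0$ is $\xi_1=\xi_*\bar R^{-2}$. By Cauchy's estimate, $|\hat F(\xi_1)|\ge\frac12e^{-(1+\delta)\ell_0}$.

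Raise $k$ smoothly from $1$ to $\bar R$ in unit time. During this time $|M(s,\xi_1)|\le C$, and the nonlinear error in (4.4) is $O(e^{-(2-6\delta)\ell_0})$. Then pass to scale $\varepsilon$, where the period is $2\pi/\xi_*$ and $k=1$. The total $\tau$-time used so far is at most $(10\ell_0+1)\varepsilon_0^2\le\varepsilon^2$.

From now on, $F$ denotes the periodic solution and $F_j$ its Fourier coefficients. Put
$$x_1=|F_1|,\qquad x_2=\sup_{|j|\ge2}\langle j\xi_*\rangle^4e^{\omega|j\xi_*|^\alpha}|F_j| .$$
By (4.5), $x_1\ge ce^{-(1+13\delta)\ell_0}$, while $x_1,x_2,|F_0|\le Ce^{-(1-7\delta)\ell_0}$. Since $\delta\le1/100$, we get
$$A_0\le x_1\le A_0^{3/4},\qquad x_2\le A_0^{3/4},\qquad|F_0|\le A_0^{3/4}.$$

*Step 3: sustaining the wave.* We use three profiles on blocks of a fixed length $d$. Two are the starting profiles. The third is a smooth damping profile with values in $[1,2]$, equal to $2$ on $[1,d-2]$, and equal to $1$ near $0$ and on $[d-1,d]$.

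Since $2\xi_*>\sqrt3$, the frequencies $j\xi_*$ with $|j|\ge2$ are stable for $k=1$. All those with $j\ne0$ are stable for $k=2$. By Lemma 4.1, we can choose absolute constants $d$ and $C_2$ such that, over one block of the linearization of (4.1):

- each profile multiplies $x_2$ by at most $1/2$;
- the damping profile multiplies $x_1$ by a factor in $[2/C_2,1/2]$;
- one of the starting profiles multiplies $x_1$ by a factor in $[2,C_2]$.

Use the damping profile when $x_1\ge A_0$, and the amplifying starting profile otherwise.

Take $\mathfrak d$ so small that the perturbation of (4.1) is $O(A_0^3)$. If $\mu>0$, suppose for now that $|F_0|\le1/4$. If $\mu=0$, the mean $F_0$ does not enter the right side, so no such condition is needed.

The argument for (4.4) shows that, over a block, the nonzero modes differ from their linear evolution by $O(A_0^{3/2})$. The mean changes by $O(A_0^{3/2})$. By induction, at the end of every block,
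$$A_0/C_2\le x_1\le A_0^{3/4},\qquad x_2\le A_0^{3/4}. \tag{4.11}$$
Averaging the equation for $U$ over a period gives
$$\frac d{ds}\operatorname{mean}(U)=\tfrac12\operatorname{mean}\big((kU_{zz}-G_z)^2\big)+O(A_0^{9/4}).$$
By (4.11) and the integral bound in Lemma 4.1 iii), applied on the last unit interval, each block raises $\operatorname{mean}(U)$ by at least $cA_0^2$. Counting $s$ from the first block, we conclude that
$$\min_zU(s,z)\ge cA_0^2s-CA_0^{3/4}, \tag{4.12}$$
with absolute constants.

In part i), the blocks run for a scaled time between $s_*-1$ and $s_*$, the last block being cut at $\tau=T$. Hence $|F_0|=O(A_0^{1/4})$, which justifies the assumption $|F_0|\le1/4$. For large $C'$, (4.12) gives $U(T,y)\ge c\varepsilon^4$ in the original variables.

In part ii), the blocks continue indefinitely. Before they begin, $|U|\le C\varepsilon^4$ in the original variables. So (4.12) gives $U(\tau,y)\ge c\varepsilon^2(\tau-C\varepsilon^2)$ for all $\tau\ge0$, with constants depending only on $\gamma$.

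In both parts $|v|\le C\varepsilon$. All these bounds are independent of $N$.

*Step 4: the limit $N\to\infty$.* Return to the original variables. The period in $y$ is the same at all scales. So is the Fourier weight, because $\omega_n\varepsilon_n^{2\alpha}$ does not depend on $n$. The norm bounds and the product estimate therefore give
$$|\partial_y^j(G,U,v)|\le C^{j+1}(j!)^{\gamma},$$
uniformly in $N$ and $\tau$, with $C$ depending on $\varepsilon$.

By differentiating the equations, we see that in stage $n$ every $(\tau,y)$-derivative of $G,U,v$ of order $j$ is at most $C_j\varepsilon_{n+1}^{-2j}e^{-\ell_n/3}$. This tends to zero as $n\to\infty$. In that stage, $|\kappa|\le|c_*|\varepsilon_n$.

The upper bounds on the durations show that only boundedly many stages meet any set $\{\tau\ge\tau'\}$ with $\tau'>\tau_1$. Hence the functions $\kappa$ are equicontinuous there. By the Arzelà–Ascoli theorem, a subsequence converges to a smooth solution of (3.4) on $\{\tau>\tau_1\}$.

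The lower bounds show that, for $N>n$, all times with $\tau-\tau_1<\ell_n\varepsilon_{n+1}^2$ lie in stages of index at least $n$. So, in the limit, $\kappa$ and all derivatives of $G,U,v$ tend to zero as $\tau\downarrow\tau_1$. Extend these functions by zero to $[0,\tau_1]$.

Proposition 3.3 now gives a feedback equilibrium strategy in $\mathcal G^\gamma$. The bounds of Step 3 and (3.5) give the stated gains.

Finally, in part i), (4.11) and the invertibility of the propagator on the last block keep the first Fourier coefficient of $(G,U)(T,\cdot)$ away from zero. Small changes of $B_0$ translate this nonconstant periodic function. They therefore change the initial mean or variance as a function of $x$, and give a continuum of distinct equilibria. $\square$

## 5 Revisiting the model of Basak and Chabakauri

Let $\mu_1=0$. Then $\pi^0=\theta$ and $J(0,x;\pi^0)=-2x-T$. For $\gamma>1$, define the best uniform gain
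$$\mathcal V(T)=\sup_\pi\,\inf_x\big[J(0,x;\pi^0)-J(0,x;\pi)\big],$$
where $\pi$ ranges over feedback equilibrium strategies in $\mathcal G^\gamma$ with $|\pi|\le2$.

**Corollary 5.1.** *Assume (H) and $\mu_1=0$. There is $c>0$, depending only on $\gamma$, such that for all $T>0$,*
$$c\min\{T,T^2\}\le\mathcal V(T)\le3\min\{T,T^2\}.$$

*Proof.* For the lower bound, take $\varepsilon^2=\min\{\varepsilon_*^2,C^{-2},T/(2C)\}$ in Theorem 3.1 ii).

If $|\pi|\le2$, then $J(0,x;\pi)\ge-2x-4T$, so the gain is at most $3T$. Next, the density $Z=\exp(-\theta^\top W_T-T/2)$ satisfies $\mathbb E[ZX_T]=x$. The Cauchy–Schwarz inequality gives
$$\mathbb EX_T-x\le\sqrt{(e^T-1)\operatorname{Var}X_T}.$$
Hence $J(0,x;\pi)\ge-2x-(e^T-1)$. For $T\le1$, the gain is therefore at most $e^T-1-T\le T^2$. $\square$

The quantity $e^T-1-T$ is the gain from full pre-commitment [17]. So for $T\le1$, a fixed positive fraction of that gain is available in equilibrium.

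**Remark 5.2.** When $\mu_1=0$, the benchmark can be read from a current price if the volatility is allowed to vary in time. Take one stock with Sharpe ratio $1$ and volatility $\sigma_0(1-\kappa(T-t))$, with $\kappa$ from the construction. This volatility is continuous and arbitrarily close to the constant $\sigma_0$. Problem (2.1) is unchanged, and $\sigma_0B_t$ equals the log-price up to a deterministic function of $t$. In this market, the improving equilibrium is a function of time, wealth and the current stock price only.

**Remark 5.3.** The constant $c$ produced by our proof is very small, and we do not know whether smooth equilibria can approach the pre-committed value. We have not treated the case $r\mu_1\mu_2\ne0$, or analytic uniqueness when $\mu_1>0$.
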